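\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\sgn}[2]{\left\lceil#1\right\rfloor^{#2}}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{One tuning for all connected undirected networks: modulated
dynamic consensus with a bounded number of leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks how much robots must know about their network to run the
Modulated Distributed Virtual Observer (MDVO), which computes the geometric
center of several leaders and its first $m$ derivatives by a prescribed time.
We show that, once the exponents of its coupling terms are changed, a bound $M$
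on the number of leaders is enough. For every $m\ge1$, the modified consensus
block, started from the zero state under the original signal bounds, is exact on
all connected undirected graphs with at most $M$ leaders if and only if its last
gain is at least $M$. The other gains are arbitrary positive numbers, and no
state, message or adaptation law is added. For bounded noise that is common to
a sender and its receivers, one fixed tuning has an error linear in the noise
level, with a factor polynomial in $M$ and in the network size. In contrast,
with the original exponents and design rule and a first gain $k_0\ge1$, the
block has diverging solutions on two-leader trees whose size is a constant
multiple of $k_0^{(m+1)/m}$. This order is sharp for those trees.
\end{abstract}

\begin{keywords}
Dynamic consensus; Multi-leader tracking; Prescribed-time convergence;
Scalability; Sliding modes
\end{keywords}

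\section{Introduction}
A distributed algorithm is most useful when it can be installed on the robots
before the team is assembled. For first-order linear consensus this is easy,
since any positive gain works on any connected undirected graph. At higher
order the gains and the network interact. The standard linear protocol of order
three or more, with fixed gains, loses stability along every family of graphs
whose algebraic connectivity tends to zero \cite{tegling}.

High order is needed in formation tracking, where followers use several
derivatives of a moving reference. The sign-based protocol of \cite{chen}
tracks an average of time-varying signals exactly. The EDCHO protocol
\cite{edcho}, modeled on Levant's differentiator \cite{levant}, also recovers
$m$ derivatives. Aldana-L\'opez, G\'omez-Guti\'errez, Arag\"u\'es and
Sag\"u\'es \cite{mdvo} multiply its inputs by a modulating function and obtain
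the Modulated Distributed Virtual Observer (MDVO), which delivers the geometric
center of the leaders by a deadline.

One advantage put forward in \cite{mdvo} is that the robots need not know the
network size, the algebraic connectivity or the number of leaders. However, the
gains are inherited from \cite{edcho}, where one of them is increased in
simulation until the given topology converges. The recent framework \cite{ahc}
provides a Lyapunov analysis at arbitrary order and a numerical procedure for
proposing gains. These results do not supply one tuning for all networks.

Our main contribution is such a tuning, at every order, for connected
undirected networks with a bounded number of leaders. It rests on a feature
specific to \cite{mdvo}: modulation makes the robots start in agreement. The
protocol therefore never has to reach consensus, and only has to keep it. This
is a local property, and the neighborhood on which it is verified may depend on
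the graph even though the protocol does not. We reshape the couplings so that
the time scales of the $m+1$ states separate without bound near consensus. Each
graph then finds a scale at which the separation is large enough for it.

Theorem~\ref{th:exact} shows that the only remaining requirement is that the
last gain be at least the number of leaders, and that this requirement is
necessary. Theorem~\ref{th:noise} bounds the error when a sender and its
receivers use the same noisy or sampled value. Theorem~\ref{th:flocks} shows
that the original exponents, tuned by the rule of \cite{edcho}, admit no such
tuning. It also finds the order of the critical size on a family of trees.

\subsection{Notation}
Throughout, $m\ge1$ and $n=m+1$. We write
$\sgn{z}{\alpha}=|z|^\alpha\operatorname{sign}(z)$ for $\alpha>0$. The map
$\sgn{z}{0}=\Sign(z)$ is the set-valued sign, with $\Sign(0)=[-1,1]$. Scalar
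maps act on vectors by components. The Euclidean norm is $\|\cdot\|$, and
$\|\cdot\|_1$ is the sum of absolute values.

\section{Problem statement}
Consider $N\ge2$ robots on a connected undirected graph with adjacency entries
$a_{ij}\in\{0,1\}$. Of these, $N_L\ge1$ are leaders. The MDVO consists of four
scalar blocks. In each block, a follower has the signal $s_i=0$. A leader has
either a coordinate of its position or the label $s_i=1$.

A modulating function $\kappa$ has a Lipschitz $m$-th derivative, satisfies
$\kappa^{(\mu)}(0)=0$ for $0\le\mu\le m$, and equals $1$ on $[1,\infty)$. Given
a deadline $T_c>0$, the inputs of the block are
$\sigma_i(t)=\kappa(t/T_c)s_i(t)$. As in \cite{mdvo}, suppose that
$|s_i^{(\mu)}|\le L_\mu$ on $[0,T_c]$ for $\mu\le m$, and that
$|s_i^{(n)}|\le L_n$ at all times. Leibniz's rule gives
\[
|\sigma_i^{(n)}|\le\theta:=\sum_{\mu=0}^n\binom n\mu
\frac{\sup|\kappa^{(n-\mu)}|}{T_c^{\,n-\mu}}L_\mu .
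\]
We retain only the following properties.

\begin{definition}
Given $\theta>0$, the inputs are \emph{admissible} if $\sigma_i=0$ at the
followers and, at the leaders, $\sigma_i^{(m)}$ is $\theta$-Lipschitz and
$\sigma_i^{(\mu)}(0)=0$ for $0\le\mu\le m$.
\end{definition}

For odd couplings $\phi_0,\dots,\phi_m$, robot $i$ runs
\begin{equation}\label{eq:block}
\begin{aligned}
\dot x_{i,\mu}&=x_{i,\mu+1}
 +\theta\sum_{j=1}^N a_{ij}\,\phi_\mu\Big(\frac{b_i-b_j}{\theta}\Big),\\
y_{i,\mu}&=\sigma_i^{(\mu)}-x_{i,\mu},\qquad x_{i,\mu}(0)=0,
\end{aligned}
\end{equation}
for $0\le\mu\le m$, with $x_{i,n}=0$. The number it broadcasts is
\begin{equation}\label{eq:channel}
b_i(t)=y_{i,0}(\pi(t))+\nu_i(t).
\end{equation}
Here $\nu_i$ is measurable with $|\nu_i|\le\varepsilon$, and
$\pi(t)\in[\max(0,t-\Delta),t]$ is the latest common sampling instant.
\emph{Ideal links} have $\varepsilon=\Delta=0$. Note that robot $i$ uses the
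same value $b_i$ as its neighbors. This models sensor noise and quantization at
the sender, but not independent noise on each link.

The coupling $\phi_m$ will be a multiple of $\Sign$. Solutions are understood
in the sense of Filippov \cite{filippov}, so the two ends of an edge select
opposite values of $\Sign$. Let $\bar\sigma=\frac1N\sum_i\sigma_i$ and
$e_{i,\mu}=y_{i,\mu}-\bar\sigma^{(\mu)}$.

\begin{definition}
The block is \emph{exact} on a network if, with ideal links, every solution for
every admissible input satisfies $e_{i,\mu}(t)=0$ for all $i$, $\mu$ and
$t\ge0$.
\end{definition}

An exact block outputs the average of the $s_i$ and its $m$ derivatives for all
$t\ge T_c$. The goal is to find couplings that are exact on all networks at
once.

\section{Shaped modulated dynamic consensus}
\begin{definition}
A \emph{shaping function} is a map $g:(0,\infty)\to(0,\infty)$ such that
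$|\ln g(z)-\ln g(z')|\le n^{-2}|\ln z-\ln z'|$ for all $z,z'>0$.
\end{definition}

Given a shaping function and gains $k_0,\dots,k_m>0$, set
\begin{equation}\label{eq:phi}
\phi_\mu(z)=k_\mu\sgn{z}{\frac{m-\mu}{n}}\,g(|z|)^{(\mu+1)(m-\mu)},
\end{equation}
with $\phi_\mu(0)=0$ for $\mu<m$ and $\phi_m=k_m\Sign$. The choice $g\equiv1$
is the block of \cite{mdvo}. The choice
\[
g_*(z)=\max(z,1/z)^{1/n^2}
\]
squares the original exponents on $|z|\le1$. For example, when $m=3$ the
exponents $\frac34,\frac12,\frac14,0$ become
$\frac9{16},\frac14,\frac1{16},0$ on $|z|\le1$, and
$\frac{15}{16},\frac34,\frac7{16},0$ elsewhere. All the couplings are bounded
on bounded sets and independent of time.

\begin{theorem}\label{th:exact}
Let $g$ be a shaping function that is unbounded on $(0,1]$. Let
$k_0,\dots,k_{m-1}>0$ be arbitrary, and let $M\ge1$ be an integer. Then the
block \eqref{eq:block}, \eqref{eq:phi} is exact on every connected undirected
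network with at most $M$ leaders if and only if $k_m\ge M$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:exact}.
\end{proof}

Sufficiency follows from a quantitative statement. Put $k_{-1}=1$ and
$\chi=\max_{0\le\mu<m}k_{\mu-1}k_{\mu+1}/k_\mu^2$.

\begin{theorem}\label{th:noise}
There is $c>0$, depending only on $m$, with the following property. Consider
any connected undirected network, shaping function and admissible inputs, and
any positive gains with $k_m\ge N_L$. Suppose that $\rho>0$ satisfies
\begin{equation}\label{eq:rho}
g(\rho)^2\ge\chi N^c,\qquad
\varepsilon\le\frac{\theta\rho}{N^{c}},\qquad
\Delta\le\frac{\rho}{N^c\phi_0(\rho)}.
\end{equation}
Then every solution of \eqref{eq:block}--\eqref{eq:phi} satisfies, for all $i$,
$t\ge0$ and $1\le\mu\le m$,
\[
|e_{i,0}(t)|\le\theta\rho,\qquad
|e_{i,\mu}(t)|\le N\theta\,\phi_{\mu-1}(\rho).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:noise}.
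\end{proof}

The scale $\rho$ belongs to the analysis only. The protocol does not use
$\rho$, $N$, $\varepsilon$ or $\Delta$.

\begin{remark}
The function $g$ may grow arbitrarily slowly. For instance, take
$g(z)=(1+|\ln z|)^{1/n^2}$ and $\varepsilon=0$. On each fixed network with
$N_L\le k_m$, the value $\rho=\Delta^n|\ln\Delta|$ satisfies \eqref{eq:rho} for
all small $\Delta>0$. Sampling then causes an error
$|e_{i,0}|\le\theta\Delta^{m+1}|\ln\Delta|$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{th:noise} also covers sufficiently small initial
errors with zero sum over the robots, so consensus is Lyapunov stable in
Theorem~\ref{th:exact}. Convergence from arbitrary initial states is not
claimed. Exactness persists if the graph switches among connected graphs
finitely often in bounded time, since the error is zero at each switch.
\end{remark}

\section{Multi-leader formation tracking}
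\subsection{An observer with a fixed tuning}
Fix a bound $M$ on the number of leaders and choose
\begin{equation}\label{eq:tuning}
g=g_*,\qquad k_0=\dots=k_{m-1}=1,\qquad k_m=M.
\end{equation}
For $\mu\ge1$, Theorem~\ref{th:noise} then gives a smaller power of
$\varepsilon$ than Levant's differentiator attains. The loss can be removed
with $n$ further local states and no further communication. Let
$\phi^\circ_\mu$ be \eqref{eq:phi} with unit gains and $g\equiv2^{c/2}$, and
let robot $i$ run the Levant differentiator
\begin{equation}\label{eq:local}
\dot{\hat y}_{i,\mu}=\hat y_{i,\mu+1}
+2\theta\phi_\mu^\circ\Big(\frac{b_i-\hat y_{i,0}}\theta\Big),
\quad \hat y_{i,\mu}(0)=0,
\end{equation}
for $0\le\mu\le m$, with $\hat y_{i,n}=0$.

\begin{corollary}\label{cor:noise}
There are $c',C'>0$, depending only on $m$, such that the following holds for
the tuning \eqref{eq:tuning}, admissible inputs and $\Delta=0$. On every
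connected undirected network with at most $M$ leaders, and for all
$\varepsilon\ge0$, $t\ge0$ and $0\le\mu\le m$,
\[
|e_{i,0}|\le\varepsilon':=(MN)^{c'}\varepsilon,\quad
|\hat y_{i,\mu}-\bar\sigma^{(\mu)}|
\le C'\theta^{\frac\mu n}(\varepsilon')^{\frac{n-\mu}n}.
\]
\end{corollary}
\begin{proof}
Let $\varepsilon>0$. Here $\chi=M$, so the first condition in \eqref{eq:rho}
holds whenever $\rho\notin(1/\rho_*,\rho_*)$, where $\rho_*=(MN^c)^{n^2/2}$.
Take $\rho=N^c\varepsilon/\theta$ if this number lies outside that interval.
Otherwise take $\rho=\rho_*$. In both cases \eqref{eq:rho} holds and
$\theta\rho\le\rho_*^2N^c\varepsilon$, which gives the first bound.

It follows that $|b_i-\bar\sigma|\le2\varepsilon'$. Now \eqref{eq:local} is the
equation of $x_1-x_2$ in a two-robot instance of \eqref{eq:block} with
couplings $\phi_\mu^\circ$. Its single leader has input $\bar\sigma$, noise
$b_i-\bar\sigma$ and errors $(\bar\sigma^{(\mu)}-\hat y_{i,\mu})/2$.
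Theorem~\ref{th:noise} with $\rho=2^{c+1}\varepsilon'/\theta$ gives the second
bound. The case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$.
\end{proof}

\begin{remark}
The exponents $(n-\mu)/n$ are the classical optimal ones \cite{levant}. Indeed,
$\hat y$ depends on the inputs only through $\sigma_i+\nu_i$. For a fixed small
smooth bump $f$ supported in $(0,1)$, the leader inputs
$\pm\varepsilon f((\theta/\varepsilon)^{1/n}t)$ are admissible and can be
cancelled by noise. Their $\mu$-th derivatives have order
$\theta^{\mu/n}\varepsilon^{(n-\mu)/n}$.
\end{remark}

\subsection{Formation tracking}
We assemble the blocks as in \cite{mdvo}. Let $\mathbf y_{i,\mu}$ collect the
outputs of the three position blocks, and let $l_{i,0}$ be the output of the
label block. Set $\hat{\mathbf p}_{i,\mu}=0$ before $T_c$, and
$\hat{\mathbf p}_{i,\mu}=\mathbf y_{i,\mu}/l_{i,0}$ from $T_c$ on. Denote the
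leaders' geometric center by $\bar{\mathbf p}$.

\begin{corollary}
With the tuning \eqref{eq:tuning}, admissible inputs and ideal links,
$\hat{\mathbf p}_{i,\mu}(t)=\bar{\mathbf p}^{(\mu)}(t)$ for $t\ge T_c$ and
$0\le\mu\le m$, on every connected undirected network with at most $M$ leaders.
\end{corollary}
\begin{proof}
For $t\ge T_c$, Theorem~\ref{th:exact} gives $l_{i,0}=N_L/N$ and
$\mathbf y_{i,\mu}=(N_L/N)\bar{\mathbf p}^{(\mu)}$.
\end{proof}

The linear controller of \cite{mdvo} therefore receives the exact reference
from $T_c$ on, and achieves formation tracking for any number of followers.

\section{A two-flock example}
We now return to the original couplings, $g\equiv1$. Write
\[
k_\mu=h_\mu k_0^{(m-\mu)/m},\qquad A=k_0^{(m+1)/m},
\]
so that $h_0=1$ and $h_m=k_m$. The rule of \cite[Sec.~6]{edcho}, adopted in
\cite{mdvo}, fixes $h_1,\dots,h_m$ as the gains of a convergent differentiator
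of order $m-1$ and leaves $k_0$ free. We state it as follows.

\begin{assumption}\label{as:rule}
The origin is globally asymptotically stable, for all solutions, in
\begin{equation}\label{eq:reduced}
\begin{aligned}
\dot\xi_\mu&=\xi_{\mu+1}-h_\mu\sgn{\xi_1}{\frac{m-\mu}m},\quad1\le\mu<m,\\
\dot\xi_m&\in[-1,1]-h_m\Sign(\xi_1).
\end{aligned}
\end{equation}
\end{assumption}

This forces $h_m>1$, since otherwise there is an equilibrium with $\xi_1=1$.
For $q\ge2$, let $\mathcal F_q$ be the tree with two adjacent leaders, each
joined to its own $q-1$ followers. It has $N=2q$ nodes and diameter three.

\begin{theorem}\label{th:flocks}
Let $g\equiv1$, let the links be ideal, and let Assumption~\ref{as:rule} hold.
If $m=1$, fix also $\omega\in(0,1]$. There is $C\ge2$, depending only on $m$,
$h_1,\dots,h_m$ and $\omega$, such that the following hold on $\mathcal F_q$.

(i) If $C\le q\le A/C$, the block is exact.

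(ii) If $q\ge C\max(A,1/A)$, there is a solution from the zero state for which
every follower $j$ has
\begin{equation}\label{eq:diverge}
\max_{0\le s\le t}|e_{j,0}(s)|\ge\frac{\theta\,t^{m+1}}{Cq}
\qquad\text{for all }t>0 .
\end{equation}
For $m\ge2$, such a solution exists for every admissible input. For $m=1$, it
exists for some admissible input with $|\ddot\sigma_i|\le\omega\theta$.

(iii) If $m\ge2$, $A\ge C$ and $q\ge CA$, then every neighborhood of the origin
in the space of zero-sum initial errors contains a nonempty open set from which
all solutions have unbounded errors, for every admissible input.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:flocks}.
\end{proof}

\begin{remark}
The critical size does not depend on $\theta$, $\kappa$ or $T_c$ when $m\ge2$,
and failure occurs even with the leaders at rest. Part (iii) shows that it is
not merely an effect of nonuniqueness of solutions. For $m=1$, take
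$\omega=L_2/\theta$ and keep the leaders at the origin until $T_c$. A time
shift then realizes the divergence by a motion within the bounds $L_\mu$.
\end{remark}

\section{Comparison with related works}
The convergence theorem of \cite{mdvo} takes gains suited to the given graph,
so Theorem~\ref{th:flocks} does not contradict it. What it rules out is the use
of one set of those gains on networks of all sizes. It is a sliding-mode
counterpart of the linear scale fragility in \cite{tegling}, although it
concerns one family of graphs, with unbounded degrees. For $m\ge2$ the
underlying mechanism is the classical instability of relay systems of relative
degree at least three \cite{anosov}.

The results in \cite{edcho,ahc} give global convergence with suitably chosen
gains. Theorem~\ref{th:exact} gives up global convergence, which the MDVO does
not use. In exchange it removes all dependence on the topology and reduces the
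tuning to one necessary and sufficient inequality. Adaptive gains are another
way to avoid global information \cite{george,stoorvogel}. Here no adaptation
transient has to finish before the deadline.

Non-homogeneous injections are well known in fixed-time differentiation
\cite{moreno}, where Levant's terms are kept near the origin. We alter them
precisely there. The functions $B_\mu$ in Appendix~\ref{ap:noise} are graph
versions of the terms of the Lyapunov function in \cite{cruz}; see \cite{ahc}
for a Lyapunov theory of the homogeneous network protocol. We claim no novelty
for such functions. What we add is their use at a graph-dependent scale, with
constants that are uniform in the scale and polynomial in $N$. The ratios
defining $\chi$ also appear in the stability test for polynomials of
\cite{lipatov}.

\section{Conclusion}
After a change of exponents, the MDVO has one tuning that meets the deadline on
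every connected undirected network with at most $M$ leaders, at every order.
The condition $k_m\ge M$ is sharp, and the original exponents and design rule
fail on large trees. The exponent $c$ produced by our proof is very large, so
the noise bounds are not practical estimates. The best dependence on $N$, and
the effect of independent noise on each link, are not settled here.

\appendix

\subsection{Error dynamics}
Dividing all signals by $\theta$, we take $\theta=1$ from now on. Let $D$ be an
oriented incidence matrix and $X=\{v\in\mathbb R^N:\sum_iv_i=0\}$. The coupling
terms cancel when \eqref{eq:block} is summed over $i$. Hence
$e_\mu=(e_{i,\mu})_i\in X$, $e_\mu(0)=0$, and
\begin{equation}\label{eq:error}
\begin{aligned}
\dot e_\mu&=e_{\mu+1}-D\phi_\mu(D^Tb),\quad\mu<m,\\
\dot e_m&\in w-k_mD\Sign(D^Tb),
\end{aligned}
\end{equation}
where $w$ is the orthogonal projection of $(\sigma_i^{(n)})_i$ onto $X$.

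For $v\in X$ we have $v_i=\frac1N\sum_{j\ne i}(v_i-v_j)$. Summing along a path
bounds each difference both by $\|D^Tv\|_1$ and by $\sqrt N\|D^Tv\|$. Also,
there are at most $N^2/2$ edges. Therefore
\begin{equation}\label{eq:graph}
\begin{gathered}
\ip wv\le N_L(1-1/N)\|D^Tv\|_1,\qquad \|v\|\le N\|D^Tv\|,\\
N^{-1/2}\|v\|\le\|D^Tv\|_1\le N^2\|v\|.
\end{gathered}
\end{equation}

\subsection{Proof of Theorem~\ref{th:noise}}\label{ap:noise}
\emph{Step 1: rescaled couplings.}
Put $\beta=n^{-2}$ and $Q=4n^2N^2\ge64$. For $0\le\mu<m$ let
$\psi_\mu(z)=\phi_\mu(\rho z)/\phi_\mu(\rho)$. With $j=\mu+1$, the definition
of a shaping function gives, for almost every $z>0$,
\[
\beta\le\frac{(n-j)^2}{n^2}\le\frac{z\psi_\mu'(z)}{\psi_\mu(z)}
\le\frac{n^2-j^2}{n^2}\le1 .
\]
Since $\psi_\mu(1)=1$, we get $z\le\psi_\mu(z)\le z^\beta$ and
$\psi_\mu'\ge\beta$ on $(0,1]$. Moreover, $\psi_\mu(z)/z$ is nonincreasing, so
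$\psi_\mu$ is subadditive on $[0,\infty)$. By oddness,
$|\psi_\mu(z)-\psi_\mu(z')|\le2\psi_\mu(|z-z'|)$ for all real $z,z'$.

On $X$, the map $G_\mu(v)=D\psi_\mu(D^Tv)$ is the gradient of
\[
\Phi_\mu(v)=\sum_{\text{edges }l}\int_0^{(D^Tv)_l}\psi_\mu(z)\,dz .
\]
Set also $G_{-1}(v)=v$ and $\Phi_{-1}(v)=\|v\|^2/2$. Each $\Phi_\mu$ is $C^1$,
strictly convex and superlinear. Thus $G_\mu$ is a homeomorphism of $X$, and
its inverse is the gradient of the convex conjugate $\Phi_\mu^*$. For
$v,v'\in X$ of norm at most $1/4$ and $-1\le\mu<m$,
\begin{align}
\ip{v-v'}{G_\mu(v)-G_\mu(v')}&\ge\|v-v'\|^2/Q,\label{eq:mono}\\
\|G_\mu(v)-G_\mu(v')\|&\le Q\|v-v'\|^\beta.\label{eq:holder}
\end{align}
Both are clear for $\mu=-1$. Otherwise, the first follows from
$\psi_\mu'\ge\beta$ and \eqref{eq:graph}. For the second, each component of the
difference is at most $2N(2\|v-v'\|)^\beta$ in absolute value.

\emph{Step 2: rescaled dynamics.}
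Let $\phi_{-1}(z)=z$. For $0\le\mu\le m$ define
\[
E_\mu=\frac{e_\mu}{\phi_{\mu-1}(\rho)},\quad
v_\mu=G_{\mu-1}^{-1}(E_\mu),\quad
\tau_\mu=\frac{\phi_{\mu-1}(\rho)}{\phi_\mu(\rho)} .
\]
Set $v_n=0$, and let $u$ be the projection of $b/\rho$ onto $X$. Then
\eqref{eq:error} becomes
\begin{equation}\label{eq:scaled}
\begin{aligned}
\tau_\mu\dot E_\mu&=G_\mu(v_{\mu+1})-G_\mu(u),\quad\mu<m,\\
\tau_m\dot E_m&=w/k_m-Ds,\quad s\in\Sign(D^Tu).
\end{aligned}
\end{equation}
Formula \eqref{eq:phi} is also valid for $\mu=-1$, and the second difference of
$(\mu+1)(m-\mu)$ is $-2$. Hence, for $0\le\mu<m$,
\begin{equation}\label{eq:sep}
\frac{\tau_\mu}{\tau_{\mu+1}}
=\frac{k_{\mu-1}k_{\mu+1}}{k_\mu^2\,g(\rho)^2}\le N^{-c}.
\end{equation}
For $0\le\mu\le m$, put $d_\mu=\|v_\mu-v_{\mu+1}\|$ and
\[
B_\mu=\Phi_{\mu-1}(v_{\mu+1})+\Phi_{\mu-1}^*(E_\mu)-\ip{E_\mu}{v_{\mu+1}} .
\]
This is the remainder in the first-order expansion of $\Phi_{\mu-1}$ at
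$v_\mu$, evaluated at $v_{\mu+1}$. When both points have norm at most $1/4$,
integrating \eqref{eq:mono} and \eqref{eq:holder} along the segment gives
\begin{equation}\label{eq:breg}
d_\mu^2/(2Q)\le B_\mu\le Qd_\mu .
\end{equation}

\emph{Step 3: thresholds.}
Let $r_m=Q^{-3}$ and $r_{\mu-1}=r_\mu^{5n^2}$ for $\mu=m,\dots,0$. Then
$r_{\mu-1}^\beta=r_\mu^5$ and $r_{\mu-1}\le r_\mu^{20}$. Since $r_{-1}$ is a
fixed power of $Q$, we can choose $c=c(m)$ such that
$N^{-c}\le r_{-1}/(2Q)$ for all $N\ge2$.

We claim that $\|v_\mu\|<1/4$ and $B_\mu<r_\mu^2/(2Q)$ for all $\mu$ and $t$.
This holds at $t=0$. Suppose that it first fails at $t_1$. On $[0,t_1]$,
\eqref{eq:breg} gives $d_\mu\le r_\mu$, and so $\|v_\mu\|\le2r_m<1/4$. By
\eqref{eq:channel} and \eqref{eq:rho},
\[
\|u(t)-v_0(\pi(t))\|\le\sqrt N\varepsilon/\rho\le r_{-1}/2 ,
\]
so $\|u\|<1/4$ as well. Now \eqref{eq:scaled} gives
$\|\dot E_\mu\|\le Q/\tau_\mu$. For $\mu<m$ this uses \eqref{eq:holder}, and
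for $\mu=m$ it uses $\|w/k_m\|\le\sqrt N$ and $\|Ds\|\le N^{3/2}$. By
\eqref{eq:mono}, each $v_\mu$ is Lipschitz on $[0,t_1]$, with
$\|\dot v_\mu\|\le Q^2/\tau_\mu$.

As $v_0=E_0$, we also have
$\|v_0(\pi(t))-v_0(t)\|\le Q\Delta/\tau_0\le r_{-1}/2$. Consequently,
\begin{equation}\label{eq:u}
\|u-v_\mu\|\le r_{-1}+\dots+r_{\mu-1}\le2r_{\mu-1}.
\end{equation}

\emph{Step 4: no threshold is reached.}
By Step 3, some $B_\mu$ must reach $r_\mu^2/(2Q)$ at $t_1$. On an interval
ending at $t_1$ we have $B_\mu\ge r_\mu^2/(4Q)$, and thus
$d_\mu\ge r_\mu^2/(4Q^2)\ge r_\mu^3$ by \eqref{eq:breg}. The function $B_\mu$
is absolutely continuous there, with
\[
\dot B_\mu=\ip{v_\mu-v_{\mu+1}}{\dot E_\mu}
+\ip{G_{\mu-1}(v_{\mu+1})-E_\mu}{\dot v_{\mu+1}} .
\]
If $\mu<m$, add and subtract $G_\mu(v_\mu)$ in \eqref{eq:scaled}. Using
\eqref{eq:mono}, \eqref{eq:holder}, \eqref{eq:sep} and \eqref{eq:u},
\begin{align*}
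\tau_\mu\dot B_\mu
&\le-\frac{d_\mu^2}Q+2Qd_\mu r_\mu^5+Q^3\frac{\tau_\mu}{\tau_{\mu+1}}\\
&\le-\frac{r_\mu^6}{2Q}+Q^3r_\mu^{20}<0 ,
\end{align*}
where we used $2Qr_\mu^5\le d_\mu/(2Q)$.

If $\mu=m$, then $s\in\Sign(D^Tu)$ implies
\[
\ip{v_m}{Ds}\ge\|D^Tv_m\|_1-2\|D^T(u-v_m)\|_1 .
\]
By \eqref{eq:graph}, \eqref{eq:u} and $k_m\ge N_L$,
\[
\tau_m\dot B_m\le-\frac{\|D^Tv_m\|_1}N+4N^2r_{m-1}
\le-\frac{r_m^3}Q+Qr_m^{20}<0 .
\]
In both cases $B_\mu$ decreases just before $t_1$, a contradiction.

Thus $\|v_\mu\|<1/4$ at all times. It follows that $|E_{i,0}|\le1$. For
$\mu\ge1$, the component $E_{i,\mu}$ is a sum of fewer than $N$ values of
$\psi_{\mu-1}$ on $[-1,1]$, so $|E_{i,\mu}|\le N$. These are the stated
bounds.

\subsection{Proof of Theorem~\ref{th:exact}}\label{ap:exact}
Let $k_m\ge M$ and fix a network. Since $g$ is continuous and unbounded on
$(0,1]$, there are $\rho_l\to0$ with $g(\rho_l)\to\infty$. With ideal links,
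\eqref{eq:rho} holds for all large $l$. By Step 1 above,
$\phi_{\mu-1}(\rho_l)\le\phi_{\mu-1}(1)\rho_l^\beta\to0$ for $1\le\mu\le m$.
Theorem~\ref{th:noise} shows that all errors vanish.

Conversely, take a path whose first $M<N$ nodes are the leaders, each with
$\sigma_i=t^n/n!$. Suppose that $e_m$ vanishes on some interval. Only one edge
leaves the set of leaders, so summing the last line of \eqref{eq:error} over
them gives $M(1-M/N)\le k_m$. Letting $N\to\infty$ yields $k_m\ge M$.

\subsection{Proof of Theorem~\ref{th:flocks}}\label{ap:flocks}
Constants in this proof are independent of $q$ and $A$. An equation containing
$\Sign$ holds for a measurable selection.

\emph{Step 1: coordinates.}
Put $\alpha=A/q$ and $P_\mu(z)=h_\mu\sgn z{(m-\mu)/n}$, so that
$\phi_\mu(z)=P_\mu(Az)$. Label the leaders $+$ and $-$. A flock consists of a
leader and its followers. Let $\pm S_\mu$ be the sum of $e_{i,\mu}$ over flock
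$\pm$. For a follower $j$ in that flock, set
\[
\xi_{j,\mu}=\pm S_\mu/q-e_{j,\mu},\qquad z_j=A(e_{\pm,0}-e_{j,0}).
\]
Then $z_j=A(\xi_{j,0}+\sum_l\xi_{l,0})$, where $l$ runs over the followers of
the same flock. Thus $\sum_lz_l=Aq\sum_l\xi_{l,0}$. The vector
$S=(S_0,\dots,S_m)$, together with all $z_j$ and
$\xi_j=(\xi_{j,1},\dots,\xi_{j,m})$, forms a linear coordinate system on $X^n$.
With $z_b=A(e_{+,0}-e_{-,0})$ and $z_{\max}=\max_j|z_j|$,
\begin{equation}\label{eq:close}
|z_b-2\alpha S_0|\le2z_{\max},\quad
|qe_{j,0}\mp S_0|\le2z_{\max}/\alpha .
\end{equation}
Put $S_n=(\sigma_+^{(n)}-\sigma_-^{(n)})/2\in[-1,1]$, $\xi_{j,n}=0$ and
$F_j=P_0(z_j)-\xi_{j,1}$. From \eqref{eq:error},
\begin{align}
\dot S_\mu&=S_{\mu+1}-P_\mu(z_b),&&0\le\mu\le m,\label{eq:S}\\
\dot\xi_{j,\mu}&=\xi_{j,\mu+1}-P_\mu(z_j)+p_\mu,&&1\le\mu\le m,\label{eq:xi}\\
\dot z_j&=-A\Big(F_j+\sum_lF_l-qp_0\Big).\label{eq:z}
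\end{align}
Here $p_\mu=\mp P_\mu(z_b)/q$ for $\mu<m$, and
$p_m=(\sigma_\pm^{(n)}\mp P_m(z_b))/q$.

Let $\mathcal D_\lambda$ multiply $S_\mu$ and $\xi_{j,\mu}$ by
$\lambda^{n-\mu}$, and $z_j$ by $\lambda^n$. If $Y(t)$ is a solution, then so
is $\pm\mathcal D_\lambda Y(t/\lambda)$, for inputs with the same bound on the
$n$-th derivative.

\emph{Step 2: each flock stays together.}
We use the converse Lyapunov theorem of \cite{nakamura,bernuau}. It applies to
a homogeneous, upper semicontinuous inclusion with nonempty compact convex
values and a globally asymptotically stable origin. It provides a positive
definite homogeneous function $W$, smooth off the origin, whose derivative
along every allowed velocity is negative off the origin. Apply it to
\eqref{eq:reduced}. Replacing $W(\xi)$ by $W(\xi)+W(-\xi)$, we may take $W$
even.

For a pair $(z,\xi)$, write $\zeta=z-\sgn{\xi_1}{n/m}$ and $F=P_0(z)-\xi_1$.
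These have the same sign. When $\zeta=0$, $p_1=\dots=p_{m-1}=0$ and
$|p_m|\le1$, equation \eqref{eq:xi} reduces to \eqref{eq:reduced}. By upper
semicontinuity and compactness, there is $\delta\in(0,1]$ such that
\begin{equation}\label{eq:W}
\begin{gathered}
\dot W<0\ \text{ along \eqref{eq:xi} if }\ \tfrac12\le W\le1,\quad
|\zeta|\le2\delta,\\
|p_\mu|\le\delta\ \ (1\le\mu<m),\quad|p_m|\le1 .
\end{gathered}
\end{equation}
On the compact set $\{W\le1,\ |\zeta|\le2\delta\}$, and for such $p$, choose
positive constants in the following order:
\begin{itemize}
\item $Z,V$ with $|z|\le Z$ and $|\frac d{dt}\sgn{\xi_1}{n/m}|\le V$;
\item $\gamma$ with $|F|\ge4\gamma$ when $|\zeta|\ge\delta/4$;
\item $\delta'<\delta/4$ with $|F|\le\gamma$ when $|\zeta|\le\delta'$;
\item $p_*\le\delta$ with $|F|\ge2p_*$ when $|\zeta|\ge\delta'/2$.
\end{itemize}
Let $\Omega$ be the open set of follower states of one flock given by
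\begin{gather*}
\max_jW(\xi_j)<1,\qquad\max_j\zeta_j-\min_j\zeta_j<\delta,\\
\min_j\zeta_j<\delta',\qquad\max_j\zeta_j>-\delta' .
\end{gather*}
It is bounded and symmetric, it contains the origin, and
$\mathcal D_\lambda\Omega\subset\Omega$ for $\lambda\le1$. Write
$\Omega_\varrho=\mathcal D_\varrho\Omega$. On this set $|z_j|\le Z\varrho^n$.

\begin{lemma}\label{le:flock}
Suppose that $Aqp_*>V$, and that either $A\gamma>V$ or the followers of the
flock have identical trajectories. Then the flock cannot leave $\Omega_\varrho$
while $|p_\mu|\le p_*\varrho^{m-\mu}$ for $0\le\mu\le m$.
\end{lemma}
\begin{proof}
By scaling, take $\varrho=1$. Consider a first exit time. Until then
$|\zeta_j|\le2\delta$, so \eqref{eq:W} prevents any $W(\xi_j)$ from reaching
$1$.

If $\min_j\zeta_j\ge\delta'/2$, then all $F_j\ge2p_*$, and \eqref{eq:z} gives
$\dot\zeta_j\le-Aqp_*+V<0$ for every $j$. Hence $\min_j\zeta_j$ cannot reach
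$\delta'$. By symmetry, $\max_j\zeta_j$ cannot reach $-\delta'$.

Finally, suppose that the largest value $\zeta_j$ and the smallest value
$\zeta_l$ differ by $\delta$ at the exit time. The trajectories are then not
identical, so $A\gamma>V$. We have $\zeta_j\ge-\delta'$ and
$\zeta_l\le\delta'$, and either $\zeta_j\ge\delta/2$ or $\zeta_l\le-\delta/2$.
Thus $F_j-F_l\ge3\gamma$. Just before that time, \eqref{eq:z} gives
$\dot\zeta_j-\dot\zeta_l\le-2A\gamma+2V<0$, a contradiction.
\end{proof}

\emph{Step 3: proof of (i).}
Choose $\varrho$ with $2Z\varrho^n=\delta/4$, and put
$\zeta_S=2\alpha S_0-\sgn{S_1}{n/m}$. Let $\Lambda$ be the set on which both
flocks lie in $\Omega_\varrho$, $W(S_1,\dots,S_m)<1$ and $|\zeta_S|<\delta$.

On its closure, \eqref{eq:close} shows that $z_b-\sgn{S_1}{n/m}$ is within
$\delta/4$ of $\zeta_S$. Hence $|z_b|\le Z$ and $p_\mu=O(1/q)$. Since $q\ge C$
and $A\ge C^2$, Lemma~\ref{le:flock} applies for large $C$. Next, \eqref{eq:W}
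applies to \eqref{eq:S} with $p_m=S_n$, so $W(S_1,\dots,S_m)$ cannot reach $1$.
Finally, if $|\zeta_S|\ge\delta/2$, then
$\frac d{dt}|\zeta_S|\le-8\alpha\gamma+V<0$, because $\alpha\ge C$.

So $\Lambda$ is a bounded invariant neighborhood of the origin, and so is every
$\mathcal D_\lambda\Lambda$. Their intersection is the origin, which proves
(i).

\emph{Step 4: the flocks swing apart.}
From now on, $S_n\in[-1,1]$ is arbitrary if $m\ge2$. If $m=1$, we impose
$\ddot\sigma_\pm=\pm S_2$ with $S_2\in\omega\Sign(S_1)$. This rule respects the
symmetries of Step 1. Consider
\begin{equation}\label{eq:relay}
\begin{aligned}
\dot S_\mu&=S_{\mu+1}+\eta_\mu(t),\quad\mu<m,\\
\dot S_m&\in S_n-h_m\Sign(S_0+\eta_m(t)),
\end{aligned}
\end{equation}
and, for $J>1$, the compact set
\[
\Sigma=\{S:S_0=0,\ S_1=1,\ 1/J\le S_j\le J\ \ (2\le j\le m)\}.
\]

\begin{lemma}\label{le:swing}
There are $J,\Gamma,R>1$ and $\eta\in(0,1/(4R))$ with the following property.
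Each solution of \eqref{eq:relay} that starts within $\eta$ of $\Sigma$, with
all $|\eta_\mu|\le\eta$, has a time $T\in[1/R,R]$ such that
\[
\max_{[0,T]}\|S\|<R,\qquad\max_{[0,T]}S_0>1/R,\qquad
-S(T)\in\mathcal D_H\Sigma
\]
for some $H\in[\Gamma,R]$.
\end{lemma}
\begin{proof}
First let all $\eta_\mu=0$, and let $S_0(0)=0$, $S_1(0)=1$ and $S_j(0)>0$ for
$2\le j\le m$. Until its first positive zero $T$, the function $S_0$ is
positive and $S_0^{(n)}=-f$, where $h_m-1\le f\le h_m+1$. As $h_m>1$, the time
$T$ is finite, and
\begin{equation}\label{eq:zero}
\sum_{\mu=1}^m\frac{S_\mu(0)T^\mu}{\mu!}
=\int_0^T\frac{(T-s)^m}{m!}f(s)\,ds .
\end{equation}
In particular $T^m\ge n!/(h_m+1)$. Write $(x)_j=x(x-1)\cdots(x-j+1)$. Combining
Taylor's formula for $S_j(T)$ with $(m)_jT^{-j}$ times \eqref{eq:zero} gives,
for $1\le j\le m$,
\begin{align*}
-S_j(T)={}&\int_0^T\frac{(T-s)^{m-j}-T^{-j}(T-s)^m}{(m-j)!}f(s)\,ds\\
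&+\sum_{\mu=1}^m\big[(m)_j-(\mu)_j\big]\frac{S_\mu(0)T^{\mu-j}}{\mu!}.
\end{align*}
Every term of the sum is nonnegative. The integral is at least $c_0T^{n-j}$,
where $c_0>0$ depends only on $m$ and $h_m$. Together with Taylor's formula,
this yields
\begin{equation}\label{eq:ratio}
c_0T^{n-j}\le-S_j(T)\le(h_m+1)T^{n-j}.
\end{equation}
For $m\ge2$, the term $\mu=j=1$ gives $-S_1(T)\ge1+c_0T^m$. For $m=1$, we have
$f=h_1-\omega$ while $S_0$ rises and $f=h_1+\omega$ while it falls, so
$S_1(T)^2=(h_1+\omega)/(h_1-\omega)$. In both cases $H=|S_1(T)|^{1/m}$ exceeds
a constant $\Gamma>1$.

By \eqref{eq:ratio}, the ratios $-S_j(T)/H^{n-j}$ lie in $(1/J,J)$ for some $J$
that does not depend on the initial state. Fix this $J$. For initial states in
$\Sigma$, \eqref{eq:zero} bounds $T$ from above. Moreover,
$S_0(t)\ge t-(h_m+1)t^n/n!$ on $[0,T]$. Hence one can fix $R$ so that all the
required inequalities hold strictly.

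Suppose that no $\eta$ works, and take counterexamples with $\eta\to0$. They
are uniformly bounded and uniformly Lipschitz on $[0,R]$. A subsequence
converges uniformly to an unperturbed solution starting in $\Sigma$
\cite[\S7]{filippov}. The limit has $S_1(T)<0$, so its component $S_0$ changes
sign at $T$. The approximating solutions therefore have zeros of $S_0$ at times
tending to $T$. The strict inequalities eventually hold at those times, a
contradiction.
\end{proof}

\emph{Step 5: proof of (ii) and (iii).}
The hypotheses give $\alpha\le1/C$, $q\ge C$ and $Aq\ge C$. Choose $\varrho$
with $Z\varrho^n=\alpha\eta$. Let $U$ be the bounded open set on which
$\operatorname{dist}(S,\Sigma)<\eta$ and both flocks lie in $\Omega_\varrho$.
For (iii), consider any solution starting in $U$. For (ii), consider one whose
followers are identical within each flock. Such solutions exist: identifying
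the followers and their selections of $\Sign$ gives a smaller Filippov system,
whose solutions solve the full one.

While $\|S\|\le R$ and both flocks lie in $\Omega_\varrho$, \eqref{eq:close}
gives $|z_b/(2\alpha)-S_0|\le\eta$. Hence
\[
P_\mu(z_b)=O(\alpha^{(m-\mu)/n}),\qquad p_\mu=O(\varrho^{m-\mu}/q).
\]
For large $C$, Lemma~\ref{le:flock} applies, and \eqref{eq:S} has the form
\eqref{eq:relay} with $|\eta_\mu|\le\eta$. So the flocks cannot exit before
$\|S\|$ reaches $R$. By Lemma~\ref{le:swing}, that cannot happen before the
swing ends at time $T$.

During the swing, \eqref{eq:close} shows that each $q|e_{j,0}|$ reaches
$1/R-2\eta\ge1/(2R)$. At time $T$, the map $-\mathcal D_{1/H}$ takes the full
state back into $U$, because $H>1$. The argument can thus be repeated
indefinitely.

Now start in $\mathcal D_\lambda U$. The successive swings have scales
$H_0=\lambda,H_1,\dots$ with $\Gamma\le H_{k+1}/H_k\le R$. Swing $k$ lasts
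between $H_k/R$ and $RH_k$, and in it each $q|e_{j,0}|$ reaches $H_k^n/(2R)$.
Any time $t$ in swing $k+1$ satisfies $t\le R\sum_{l\le k+1}H_l=O(H_k)$.
Therefore \eqref{eq:diverge} holds for all $t\ge R\lambda$, with a constant
independent of $\lambda$. The open sets $\mathcal D_\lambda U$ shrink to the
origin as $\lambda\to0$, which proves (iii).

For (ii), let $\lambda\to0$, keeping the inputs fixed if $m\ge2$ and the
feedback rule fixed if $m=1$. The right-hand sides have at most linear growth.
Hence a subsequence of the solutions converges, uniformly on bounded intervals,
to a solution from the origin \cite[\S7]{filippov}. The limit satisfies
\eqref{eq:diverge} for all $t>0$. If $m=1$, its measurable selection $S_2$
defines the required admissible inputs through $\ddot\sigma_\pm=\pm S_2$.

\end{document}
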